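# Ordered Q-Learning under a Vanishing Discount: Sharp Conditions for Convergence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ordered Q-learning (OQL) restores monotonicity after each Q-learning update. Its convergence theorem fixes the discount factor $\gamma<1$. This work lets the horizon $H=1/(1-\gamma)$ grow during learning. The model is finite and possibly multichain, with bounded rewards, bounded sojourn times and monotone optimal Q-functions. Updates may come in any order, provided the stepsizes of each state-action pair have infinite sum.

For every $m\ge0$, the error is $o(H^{1-m})$ almost surely if $H$ increases by $o(H^{-m})$ per round of updates and the stepsize $\alpha$ at the $n$-th visit satisfies $\alpha H^{2m+\kappa}\log n\to0$. In general $\kappa=1$, while $\kappa=0$ for constant optimal gain, for monotone dynamics and for plain Q-learning. Both rates are optimal in the worst case over models and update schedules. For a fixed discount, a finite-time bound is proved whose noise term is optimal in the worst case up to a logarithm, jointly in the horizon, the stepsize and the height of the order.

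## KEYWORDS

Ordered Q-learning, Monotone MDP, Vanishing Discount, Average Reward, Asynchronous Stochastic Approximation

## 1 INTRODUCTION

A battery-operated device is better off with more energy and with fresher data. Its optimal Q-function is therefore monotone for a known partial order, even when the harvesting and processing statistics are unknown. Fox, De Pellegrini and Altman [1] exploit this in OQL, which propagates each new estimate to the comparable states. Their Theorem 2 states that OQL converges almost surely under standard stepsizes when $\gamma<1$ is fixed and the optimal Q-function is monotone. The complete proof, in their Theorem 5, also assumes monotone rewards and transitions. No rate is given.

Metrics such as the average peak Age of Information are long-run averages, and correspond to the limit $\gamma\to1$. In that limit the projection matters. It can retain the upward fluctuations of one state in another, and the discount that erases them becomes weak.

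*Main contribution.* This work determines the worst-case conditions under which OQL remains accurate as $\gamma\to1$.

- Theorem 1 gives almost sure convergence at every accuracy scale $H^{1-m}$ under arbitrary asynchrony. For constant $\gamma$ it contains Theorem 2 of [1], without the additional assumptions of its proof.
- Theorem 2 gives a finite-time bound for constant $\gamma$, with explicit constants.
- Theorems 3 and 4 are converses, in the worst case over models and update schedules. They show that the projection can require stepsizes smaller by a factor $H$ than those of plain Q-learning. By Theorem 1, it never requires more.

Sec. 2 reviews earlier results and Sec. 3 sets up the model. Sec. 4 states the convergence theorems and Sec. 5 their converses. Sec. 6 concludes, and the appendices contain the proofs of the four theorems.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
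| $H$ | horizon $1/(1-\gamma)$ |
| $q_\gamma,\ v_\gamma$ | optimal Q-function and value function |
| $G,\ g$ | optimal gain of a pair and of a state |
| $h,\ \rho(i)$ | height of the order, rank of pair $i$ |
| $B$ | span parameter, $B\le H$ |
| $\kappa$ | $0$ for regular models, $1$ otherwise |
| $n_t$ | visits to the current pair, including time $t$ |
| $t_k,\ k(t)$ | end of round $k$, rounds completed by time $t$ |

## 2 RELATED WORKS

The projection of OQL appears earlier in the Monotone-ADP algorithm of Jiang and Powell [2]. They prove convergence for a finite horizon when the Bellman operator preserves monotonicity. Kunnumkal and Topaloglu [3, 4] prove convergence of Q-learning with other projections onto monotone vectors. These results, like [1], are asymptotic and keep the horizon fixed.

For plain Q-learning, convergence under arbitrary asynchrony is due to Tsitsiklis [5]. Li et al. [6] establish the tight dependence $H^4/\varepsilon^2$, and Peng [7] gives recent bounds along a Markov trajectory. Theorem 2 extends this dependence to OQL, and refines $H^4$ to $BH^3$.

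For the average reward, relative value iteration Q-learning converges under conditions that balance the updates of different pairs [8, 9]. Yu and Heidt [10] treat multichain models by decomposition, under conditions of the same type. Differential temporal difference learning can diverge without local clocks [11]. Increasing the discount factor during the iteration goes back to Hordijk and Tijms [12]. It is used for Q-learning in [13, 14], with synchronous sampling, constant gain and no projection.

Several ingredients of the proofs have precedents. Comparison with upper and lower bounding functions is used in [5] and, for sharp rates, in [15]. Controlling the projection by induction along the order is in the spirit of [2]. The concave transform of Lemma 4 plays the role of the total variance bound of [16], and its logarithmic form resembles Catoni's [17]. The condition $\alpha\log n\to0$ is classical for stochastic approximation with a fixed mean field [18].

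## 3 SYSTEM MODEL

The state space $\mathcal S$ is finite and partially ordered. Action sets are finite, and comparable states have the same action set. Pairs $i=(s,a)$ are ordered by $(s,a)<(s',a)$ if $s<s'$. The *height* $h$ is the largest number of elements in a chain. The *rank* $\rho(i)\in\{0,\dots,h-1\}$ is the largest number of elements in a chain strictly below $i$. Thus $i<j$ implies $\rho(i)<\rho(j)$.

Using pair $i$ produces an outcome $(R,\tau,s')$: a reward $R\in[-1,1]$, a sojourn time $\tau\in\{1,\dots,\bar\tau\}$ and a next state. Its law depends only on $i$, and $\mathbb E_i$ denotes the corresponding expectation. A pair is *random* if its outcome is not almost surely constant. Ordinary MDPs have $\bar\tau=1$. All norms are maximum norms.

### 3.1 Discounted Model

For $\gamma\in[0,1)$ the Bellman equation is
$$q_\gamma(i)=\mathbb E_i\big[R+\gamma^\tau v_\gamma(s')\big],\qquad v_\gamma(s)=\max_a q_\gamma(s,a).$$
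Under any policy, rewards are collected at distinct integer times. Hence, with $H'=1/(1-\gamma')$,
$$\|q_\gamma\|\le H,\qquad \|q_{\gamma'}-q_\gamma\|\le H'-H\quad\text{for }\gamma\le\gamma'. \tag{1}$$
Define
$$B=\min\{H,\ \max v_\gamma-\min v_\gamma+1+\bar\tau\}.$$

The value $v_\gamma^\pi$ of a deterministic stationary policy is a rational function of $\gamma$ bounded by $H$. It therefore equals $Hg^\pi+O(1)$, where $g^\pi$ is the long-run reward per unit time. Maximizing over the finitely many policies gives, uniformly in $\gamma$,
$$v_\gamma=Hg+O(1),\qquad q_\gamma=HG+O(1),\qquad G(i):=\mathbb E_i[g(s')], \tag{2}$$
where $g=\max_\pi g^\pi$ is the optimal gain and $|g|\le1$.

*Structural properties.* A pair is *splitting* if $g(s')$ is not almost surely constant under it. The model is *regular* if any two comparable pairs with the same value of $G$ are both splitting or both non-splitting. Set $\kappa=0$ for regular models and $\kappa=1$ otherwise.

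**LEMMA 1.** *The model is regular in each of the following cases.*

*i. The gain $g$ is constant, as in weakly communicating models [19].*

*ii. The order is trivial, so that OQL is plain Q-learning.*

*iii. The dynamics are monotone: $\bar\tau=1$, and $\mathbb E_iR$ and $\mathbb E_if(s')$ are nondecreasing in $i$ for every nondecreasing $f$. In this case every $q_\gamma$ is monotone.*

PROOF. In case i no pair is splitting, and in case ii there is nothing to check. In case iii value iteration preserves monotonicity, so $q_\gamma$, $v_\gamma$ and $g$ are nondecreasing. For $i<j$, the choices $f=\mathbb 1\{g>c\}$ show that the law of $g(s')$ under $j$ dominates its law under $i$. If the means agree, the laws agree. □

Case iii is the form in which the assumptions of [1, Thm. 5] enter its proof; see equation (36) there.

## 4 LEARNING THE OPTIMAL POLICY

### 4.1 Ordered Q-learning

Let $(\mathcal F_t)$ be a filtration and let $Q_0$ be deterministic. The pair $i_t$, the stepsize $\alpha_t\in[0,1]$ and the discount $\gamma_t\in[0,1)$ are $\mathcal F_t$-measurable and otherwise arbitrary. The outcome $(R_t,\tau_t,s'_t)$ is $\mathcal F_{t+1}$-measurable and, given $\mathcal F_t$, has the law of pair $i_t$. The update of [1], with a variable discount, is
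$$\begin{aligned}
\overline Q_t&=(1-\alpha_t)Q_t(i_t)+\alpha_t\Big(R_t+\gamma_t^{\tau_t}\max_aQ_t(s'_t,a)\Big),\\
Q_{t+1}(j)&=\begin{cases}\overline Q_t& j=i_t,\\ \max\{Q_t(j),\overline Q_t\}& j>i_t,\\ \min\{Q_t(j),\overline Q_t\}& j<i_t,\\ Q_t(j)&\text{otherwise.}\end{cases}
\end{aligned}\tag{3}$$
Write $H_t=1/(1-\gamma_t)$.

Progress is measured in *rounds*. Set $t_0=0$. Let $t_{k+1}$ be the first time $t$ at which every pair has received stepsizes of total at least $1/h$ during $[t_k,t)$. Set $k(t)=\max\{k:t_k\le t\}$. The learner observes the rounds. Within a round, one pair may be updated arbitrarily more often than another.

### 4.2 Vanishing discount

**THEOREM 1.** *Let $m\ge0$. Suppose that, almost surely, $\gamma_t$ is nondecreasing, $q_{\gamma_t}$ is monotone for all large $t$, and:*

*(A1) $\sum_{t:\,i_t=i}\alpha_t=\infty$ for every pair $i$;*

*(A2) $H_{t_k}^m\,(H_{t_{k+1}}-H_{t_k})\to0$;*

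*(A3) along the visits to each random pair, either $\alpha_tH_t^{2m+\kappa}\log n_t\to0$, or $\sum(\alpha_tH_t^{2m+\kappa})^p<\infty$ for some $p>0$.*

*Then, almost surely,*
$$\|Q_t-q_{\gamma_t}\|=o\big(H_t^{1-m}\big). \tag{4}$$

The proof is in Section A. For constant $\gamma$, (A2) is automatic and (A3) with $p=2$ is the standard stepsize condition. For regular models and $m=0$, standard stepsizes remain sufficient when $\gamma_t\to1$.

**COROLLARY 1.** *Under the assumptions of Theorem 1, suppose $\gamma_t\to1$. Then, almost surely, $Q_t/H_t\to G$. Moreover, for all large $t$, every policy $\pi$ that is greedy for $Q_t$ satisfies*
$$\lim_{\gamma\to1}H^{m-2}\|v_\gamma-v^\pi_\gamma\|=0.$$
*Such a policy is gain optimal if $m\ge1$ and bias optimal if $m\ge2$.*

PROOF. The first claim follows from (2) and (4). A greedy action loses at most $2\|Q_t-q_{\gamma_t}\|$ in one step, so
$$\|v_{\gamma_t}-v^\pi_{\gamma_t}\|\le2H_t\|Q_t-q_{\gamma_t}\|=o(H_t^{2-m}).$$
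If $\pi$ is greedy infinitely often, the stated limit therefore holds along a sequence. Each entry of $v_\gamma-v_\gamma^\pi$ is rational near $\gamma=1$, so the full limit follows. There are finitely many policies. □

*Remark.* The horizon may grow polynomially. Suppose every $q_\gamma$ is monotone and every pair is visited infinitely often. Take $\alpha_t=n_t^{-\beta}$ with $2/3\le\beta<1$, and $H_t=(1+k(t))^\theta$ with $0<\theta<1/(m+1)$. Then (A1) and (A2) hold. The definition of a round gives $k(t)=O(n_t^{1-\beta})$. Hence (A3) holds too, since $(2m+1)\theta(1-\beta)<2(1-\beta)\le\beta$.

### 4.3 Fixed discount

**THEOREM 2.** *Let $\gamma_t\equiv\gamma$, let $q_\gamma$ be monotone and let $\|Q_0\|\le H$. Suppose $\alpha_t\le\bar\alpha$ whenever $i_t$ is a random pair, where $\bar\alpha>0$. For $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\le T$,*
$$\|Q_t-q_\gamma\|\le18H\sqrt{hB\bar\alpha\log\frac{2T}{\delta}}+\|Q_0-q_\gamma\|\exp\Big(-\frac{\lfloor k(t)/2h\rfloor}{4H}\Big). \tag{5}$$

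The proof is also in Section A.

*Remark.* Suppose every window of $w\ge w_0$ steps visits each pair at least $\mu w$ times. With constant stepsize $\alpha$, a round lasts at most $w_0+\lceil1/(h\alpha\mu)\rceil$ steps. Choosing $\alpha$ from (5) gives error $\varepsilon\le H$ after
$$\tilde O\Big(\frac{hBH^3}{\mu\varepsilon^2}+hHw_0\Big)$$
steps, where $\tilde O$ hides logarithms. For $h=1$ and $B=H$ this is the rate of [6].

Now take plain Q-learning on a weakly communicating MDP whose optimal bias has span at most $D\ge1$. By [20, Lemma 2], $v_\gamma$ has span $O(D)$ and $\|v_\gamma-Hg\|=O(D)$. Cyclic sampling with $H=D/\varepsilon$ therefore estimates the gain within $O(\varepsilon)$ from $\tilde O(D^2/\varepsilon^3)$ samples per pair. The bound of [14] is $\tilde O(D^3/\varepsilon^3)$, although its tuning does not need $D$. More elaborate algorithms attain $\varepsilon^{-2}$ [21].

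## 5 LOWER BOUNDS

Two families of single-action MDPs are used. Both contain the chain of states $0<1<\dots<d+1$, so $h=d+2$. State $d+1$ is absorbing with reward $0$, and state $0$ moves to $d+1$ with reward $0$.

- In $\mathcal M_0(d)$, each of the states $1,\dots,d$ moves to $d+1$ with a reward that is a fair sign.
- In $\mathcal M_1(d)$ there are two more absorbing states $\oplus,\ominus$, with rewards $+1,-1$, comparable to no other state. Each of the states $1,\dots,d$ moves with reward $0$ to $\oplus$ or $\ominus$, with equal probabilities.

In both models $q_\gamma=0$ on the chain, so $q_\gamma$ is monotone for every $\gamma$. The model $\mathcal M_0(d)$ has $\kappa=0$ and, for $H\ge2$, $B=2$. The model $\mathcal M_1(d)$ has $\kappa=1$ and $B=H$.

Run OQL on $\mathcal M_\kappa(1)$ from $Q_0=0$ as follows. Round $k\ge1$ uses a deterministic horizon $L_k\ge4$, nondecreasing in $k$. It repeats $J_k\ge N_k$ times an update of state $0$ with stepsize $1$, followed by an update of state $1$ with stepsize $1/N_k$. It ends by updating $\oplus,\ominus$ (if present) and then state $2$, each with stepsize $1$. These are exactly the rounds of Sec. 4.1, and (A2) reads $L_k^m(L_{k+1}-L_k)\to0$.

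**THEOREM 3.** *Let $m\ge0$.*

*i. Let $\kappa\in\{0,1\}$, $\beta>0$, $N_k=\lceil k^\beta\rceil$ and $J_k=k^2N_k$, and assume (A2). Then (4) holds almost surely if*
$$L_k^{2m+\kappa}\,k^{-\beta}\log k\to0,$$
*and fails almost surely otherwise.*

*ii. Let $\kappa=1$, $L_k\to\infty$ and $L_{k+1}-L_k\to0$. There are $N_k,J_k$ for which the stepsizes of the only random pair are square summable, and yet $\limsup_t\|Q_t/H_t-G\|\ge1/5$ almost surely.*

*iii. Let $\kappa=1$ and $\liminf_k L_k^m(L_{k+1}-L_k)>0$. Then (4) fails.*

Parts i and iii show that neither rate in Theorem 1 can be relaxed, and that the logarithm is needed. Part ii shows that standard stepsizes at the random pairs do not suffice without regularity.

The extra factor $H$ is caused by the projection, since plain Q-learning has $\kappa=0$ by Lemma 1. For example, take $\mathcal M_1(1)$ in part i with $m=1$, $\beta=1.2$ and $L_k=4k^{0.45}$. On the same samples, $\|Q_t-q_{\gamma_t}\|$ tends to zero for plain Q-learning and does not for OQL.

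**THEOREM 4.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\in\{0,1\}$, $d\ge1$, $H\ge4$ and $\alpha\in(0,1]$. Run OQL on $\mathcal M_\kappa(d)$ with fixed discount, from $Q_0=q_\gamma$. There is a deterministic schedule of length $T\le CH(h+1/\alpha)$, with stepsize $\alpha$ at the random pairs, such that with probability at least $1/2$*
$$\|Q_T-q_\gamma\|\ge cH\min\{1,\sqrt{hB\alpha}\}.$$

The second term of (5) vanishes here, and the error never exceeds $2H$. Thus the first term of (5) is optimal up to its logarithm, both for $B=2$ and for $B=H$. Theorems 3 and 4 are proved in Section B.

## 6 CONCLUSIONS

OQL can be run with a growing horizon on any finite model with bounded rewards, bounded sojourn times and monotone optimal Q-functions. The admissible rates for the horizon and the stepsizes have been determined in the worst case. As $\gamma\to1$, the projection leaves the stepsize condition unchanged on regular models, and costs at most a factor $H$ on the others.

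The converses use specific models and strongly unbalanced schedules. They do not show that every irregular model pays this factor, or that it is paid under balanced sampling. Both questions are left open, as is the logarithmic gap between Theorems 2 and 4.

## A CONVERGENCE OF ORDERED Q-LEARNING

The first part of this section proves a pathwise comparison with a general barrier and a bound on the noise. The second part constructs two barriers and derives Theorems 2 and 1.

Only upper bounds on $Q_t-q_\gamma$ are written out. The process $-Q_t$ obeys (3) with rewards $-R$, the reversed order, and a minimum over actions in place of the maximum. This transformation preserves $h$, $B$ and regularity. Every argument below holds for the minimum too, which gives the lower bounds.

### Comparison with a barrier

Fix $\gamma$ such that $q=q_\gamma$ is monotone, write $v=v_\gamma$, and let $0<\varepsilon\le H$. A *barrier of cost $K>0$* consists of functions $\Phi$ and $b>0$ on pairs, a function $u$ on states, and for each pair $i$ a function $\zeta_i$ of the outcome, such that:

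- (B1) $q\le\Phi$ and $\Phi+b\le q+4\varepsilon$;
- (B2) $\Phi(i)+b(i)\le\Phi(j)$ whenever $i<j$;
- (B3) $\max_a(\Phi+b)(s,a)\le u(s)$ for every $s$;
- (B4) $\mathbb E_ie^{\zeta_i}\le1$, and for every $\gamma'$ with $H\le H'\le H+\varepsilon$,
$$R+(\gamma')^\tau u(s')-\Phi(i)\le Kb(i)\zeta_i .$$

Let $\zeta_t$ be the value of $\zeta_{i_t}$ at the outcome of time $t$. If $i_t$ is not random, then $\zeta_t\le0$ by (B4).

**LEMMA 2.** *Let $\sigma=t_k<T$, and suppose $H\le H_t\le H+\varepsilon$ on $[\sigma,T)$. Suppose that for every pair $i$ and every interval $J\subset[\sigma,T)$,*
$$\sum_{t\in J,\ i_t=i}K\alpha_t\zeta_t\le1. \tag{6}$$
*Then, for $\sigma\le t\le T$,*
$$Q_t\le q+4\varepsilon+\|Q_\sigma-q\|\exp\Big(-\frac{\lfloor(k(t)-k)/2h\rfloor}{4H}\Big).$$

PROOF. Set $D_\sigma=0$. At time $t$ change only the entry $i_t$, by
$$D_{t+1}(i_t)=\big(D_t(i_t)+\alpha_tKb(i_t)\zeta_t\big)^+.$$
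Each entry is a maximum of sums over intervals, including the empty one. Hence (6) gives $0\le D_t\le b$.

Put $x_t=Q_t-\Phi-D_t$ and $\bar\gamma=1-1/(2H)$, so that $\gamma_t\le\bar\gamma$. Suppose $x_t\le M$ with $M\ge0$. By (B3), $\max_aQ_t(s,a)\le u(s)+M$. By (B4), the target in (3) is at most $\Phi(i_t)+Kb(i_t)\zeta_t+\bar\gamma M$. Since $D_t\ge0$,
$$x_{t+1}(i_t)\le(1-\alpha_t)x_t(i_t)+\alpha_t\bar\gamma M. \tag{7}$$
For $j>i_t$, (B2) gives $\Phi(j)+D_{t+1}(j)\ge\Phi(i_t)+D_{t+1}(i_t)$. Therefore
$$x_{t+1}(j)\le\max\{x_t(j),\,x_{t+1}(i_t)\}. \tag{8}$$
No other entry increases. In particular the bound $x_t\le M$ persists.

Now suppose $x\le M$ at the start of a round. Put $z_t=(x_t-\bar\gamma M)^+$ and $\bar z=(1-\bar\gamma)M$. The claim is that, from the end of the $\ell$-th round counted from that start onwards,
$$z_t(i)\le\bar z\exp\big(-(\ell-\rho(i))^+/h\big)\quad\text{for all }i.$$
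This holds for $\ell=0$. Assume it for $\ell$, fix $i$, and let $w=\bar z\exp(-(\ell+1-\rho(i))^+/h)$. After round $\ell$, every pair below $i$ has $z\le w$, because its rank is smaller.

By (7) and (8), each step then multiplies $z(i)$ by at most $1-\alpha_t$ if $i_t=i$, and otherwise leaves it at most $\max\{z(i),w\}$. If $z(i)$ stayed above $w$ throughout round $\ell+1$, that round would multiply it by at most $e^{-1/h}$ and bring it to at most $w$, a contradiction. Once it is at most $w$, it stays so. This proves the claim.

For $\ell=2h$ the claim gives $z\le\bar z/2$, that is, $x\le(1-1/(4H))M$. Start from $M=\|Q_\sigma-q\|$, which is allowed by (B1), and iterate. Finally, $Q_t\le q+4\varepsilon+x_t$ by (B1). □

### Control of the noise

**LEMMA 3.** *Let $\zeta_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E[e^{\zeta_t}\mid\mathcal F_t]\le1$, and let $w_t\ge0$ be $\mathcal F_t$-measurable.*

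*i. For a stopping time $\sigma$ and constants $\bar w,x>0$,*
$$\mathbb P\Big(\sigma<\infty,\ \sup_{T}\sum_{\sigma\le t<T}w_t\mathbb 1\{w_t\le\bar w\}\zeta_t>x\Big)\le e^{-x/\bar w}.$$

*ii. Suppose $w_t=0$ unless $i_t$ equals a fixed pair. Consider the event that $w_t\log n_t\to0$, or $\sum w_t^p<\infty$ for some $p>0$. Almost surely on this event, $\sum_{t\in J}w_t\zeta_t\le1$ for all finite intervals $J$ that start late enough.*

PROOF. i. By Jensen's inequality, $\mathbb E[e^{\theta\zeta_t}\mid\mathcal F_t]\le1$ for every $\mathcal F_t$-measurable $\theta\in[0,1]$. So the exponential of the sum divided by $\bar w$ is a nonnegative supermartingale started at $1$. Apply the maximal inequality.

ii. There is nothing to prove if the pair is visited finitely often. For the first alternative, apply i at the $n$-th visit, with $x=1$ and $\bar w=1/(2\log(n+1))$. The probabilities are at most $(n+1)^{-2}$, so only finitely many of these events occur. For large $n$, all weights from the $n$-th visit onwards are at most $\bar w$, and the indicator has no effect.

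For the second alternative, say that $t$ has class $\ell\ge1$ if $2^{-\ell-1}<w_t\le2^{-\ell}$. Apply i to the weights of class $\ell$ alone, starting at the $n$-th time of that class, with $\bar w=2^{-\ell}$ and $x=2^{1-\ell}\log(2n\ell)$. The probabilities are at most $(2n\ell)^{-2}$, so only finitely many $(\ell,n)$ are exceptional.

Summability implies that class $\ell$ has at most $C2^{p\ell}$ elements, for a random finite $C\ge1$. It also implies that, for any $\ell_0$, all late nonzero weights have class at least $\ell_0$. For $\ell_0$ large, the sum over any late interval is therefore at most
$$\sum_{\ell\ge\ell_0}2^{1-\ell}\log(2\ell C2^{p\ell})\le1. \qquad\square$$

### Construction of the barriers

Let $H\le H'\le H+\varepsilon\le2H$. Write $\Gamma=\gamma^\tau$, $\Gamma'=(\gamma')^\tau$ and $Y=R+\Gamma v(s')$, so that $\mathbb E_iY=q(i)$. Since $(1-\Gamma)H=1+\gamma+\dots+\gamma^{\tau-1}$,
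$$1\le(1-\Gamma)H\le(1-\Gamma')H'\le2(1-\Gamma')H. \tag{9}$$
In particular $1-\Gamma'\ge1/(2H)$. Also $0\le(\Gamma'-\Gamma)H\le(1-\Gamma')(H'-H)$, which gives
$$R+\Gamma'v(s')\le Y+(1-\Gamma')\varepsilon. \tag{10}$$

**LEMMA 4.** *If $q$ is monotone and $0<\varepsilon\le H$, there is a barrier of cost $20hBH^2/\varepsilon^2$.*

PROOF. All values of $v$, $Y$ and $q$ lie in an interval $[x_0-B,x_0+B]$. If $B=H$, take $x_0=0$. Otherwise take any value of $v$, and use $|Y-v(s')|\le1+\bar\tau$. On this interval define
$$\psi(x)=x_0+\frac1\lambda\log\big(1+\lambda(x-x_0)\big),\qquad \lambda=\frac{\varepsilon}{10BH}.$$
Since $\lambda B\le1/10$, the function $\psi$ is increasing. The difference $f(x)=x-\psi(x)$ satisfies $0\le f\le\lambda B^2\le\varepsilon/10$ and $|f'|\le2\lambda B$. Set
$$b=\frac{\varepsilon}{2hH},\qquad \Phi(i)=\psi(q(i))+3\varepsilon-(h-\rho(i))b,\qquad u=\psi(v)+3\varepsilon .$$
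Property (B1) follows from the bounds on $f$ and from $hb\le\varepsilon/2$. Property (B2) follows from the monotonicity of $\psi\circ q$ and the strict monotonicity of $\rho$. Property (B3) holds because $\psi$ commutes with the maximum, or minimum, over actions.

For (B4), (9) gives $|Y-v(s')|\le1+(1-\Gamma)H\le4(1-\Gamma')H$. Hence
$$f(Y)-\Gamma'f(v(s'))\le(1-\Gamma')(8\lambda BH+\lambda B^2)\le(1-\Gamma')\varepsilon.$$
Together with (10), this yields $R+\Gamma'\psi(v(s'))\le\psi(Y)+2(1-\Gamma')\varepsilon$. Therefore
$$R+\Gamma'u(s')\le\psi(Y)+3\varepsilon-(1-\Gamma')\varepsilon\le\psi(Y)+3\varepsilon-hb .$$
It follows that $R+\Gamma'u(s')-\Phi(i)\le\zeta_i/\lambda$, where
$$\zeta_i=\lambda\big(\psi(Y)-\psi(q(i))\big)=\log\frac{1+\lambda(Y-x_0)}{1+\lambda(q(i)-x_0)}.$$
Because $\mathbb E_iY=q(i)$, one has $\mathbb E_ie^{\zeta_i}=1$. The cost is $K=1/(\lambda b)$. □

**LEMMA 5.** *There are $C<\infty$ and $\eta_0\in(0,1]$, depending only on the model and the order, such that if $q$ is monotone and $0<\varepsilon\le\eta_0H$, there is a barrier of cost at most $CH^{2+\kappa}/\varepsilon^2$.*

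PROOF. Lemma 4 covers the case $\kappa=1$. It also covers $H\le H_0$ for any fixed $H_0$. So assume that the model is regular and $H>H_0$. By (2), $H_0$ and $\eta_0$ can be chosen so that
$$\begin{aligned}G(i)\ne G(j)&\ \Rightarrow\ |q(i)-q(j)|\ge4\varepsilon,\\ G(s,a)\ne g(s)&\ \Rightarrow\ |q(s,a)-v(s)|\ge4\varepsilon.\end{aligned}\tag{11}$$
Let $\nu\in(0,1]$ be a lower bound on $\mathrm{Var}_i\,g(s')$ over the splitting pairs. Set
$$b(i)=\begin{cases}\nu\varepsilon/(2h)& i\text{ splitting},\\ \varepsilon/(2hH)&\text{otherwise},\end{cases}$$
$$\Phi(i)=q(i)-\varepsilon G(i)^2+4\varepsilon-(h-\rho(i))b(i),\qquad u=v-\varepsilon g^2+4\varepsilon .$$
Property (B1) is immediate.

For (B2), let $i<j$. If $G(i)=G(j)$, regularity gives $b(i)=b(j)$, and (B2) follows from the ranks. Otherwise $q(j)\ge q(i)+4\varepsilon$ by (11) and monotonicity, and (B2) follows from (B1).

For (B3), if $G(s,a)=g(s)$ then $(\Phi+b)(s,a)\le u(s)+q(s,a)-v(s)\le u(s)$. Otherwise (B1) and (11) give $(\Phi+b)(s,a)\le v(s)\le u(s)$. In the version with a minimum it suffices to consider an action with $q(s,a)=v(s)$, for which $G(s,a)=g(s)$ by (11).

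For (B4), (9) and (10) give
$$R+\Gamma'u(s')\le Y-\varepsilon g(s')^2+4\varepsilon-2(1-\Gamma')\varepsilon\le Y-\varepsilon g(s')^2+4\varepsilon-\varepsilon/H.$$
Thus $R+\Gamma'u(s')-\Phi(i)$ is at most
$$Z=Y-q(i)-\varepsilon\big(g(s')^2-G(i)^2\big)-\varepsilon/H+hb(i).$$
For both types of pair,
$$\mathbb E_iZ=-\varepsilon\,\mathrm{Var}_i\,g(s')-\varepsilon/H+hb(i)\le-b(i).$$
For a splitting pair, $|Z|\le5H$. For a non-splitting pair, $g(s')=G(i)$, so $|Z|=O(1)$ by (2). In both cases $|Z|/b(i)\le C_1H/\varepsilon$, with $C_1$ depending only on the model and the order.

Take $K=(C_1H/\varepsilon)^2$ and $\zeta_i=Z/(Kb(i))$. Hoeffding's lemma gives
$$\mathbb E_ie^{\zeta_i}\le\exp\Big(-\frac1K+\frac1{2K}\Big)\le1. \qquad\square$$

### Proofs of the convergence theorems

PROOF OF THEOREM 2. Put $\varepsilon=H\sqrt{20hB\bar\alpha\log(2T/\delta)}$. The iterates satisfy $\|Q_t\|\le H$, so (5) is trivial if $\varepsilon>H$. Otherwise Lemma 4 gives a barrier with $K\bar\alpha=1/\log(2T/\delta)$.

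A violation of (6) can be taken to start at a visit to the pair concerned, and that pair must be random. For each $\sigma<T$, apply Lemma 3.i with $x=1$ and $\bar w=K\bar\alpha$ to the weights $K\alpha_t\mathbb 1\{i_t=i_\sigma\}$, on the event that $i_\sigma$ is random. Each such violation has probability at most $\delta/(2T)$.

A union bound over $\sigma$ and over the two barriers, for $Q$ and $-Q$, shows that (6) holds for both with probability at least $1-\delta$. Lemma 2 gives (5), since $4\sqrt{20}<18$. □

PROOF OF THEOREM 1. By (A1), every round ends. Group the rounds into blocks $[\sigma_j,\sigma_{j+1})$, where $\sigma_0=0$ and block $j$ contains $2h\lceil4H_{\sigma_j}\rceil$ rounds. Fix $\eta\in(0,\eta_0]$ and put $\varepsilon_j=\eta H_{\sigma_j}^{1-m}\le\eta_0H_{\sigma_j}$.

By (A2) and the monotonicity of $H_t$, each round of block $j$ increases the horizon by $o(H_{\sigma_j}^{-m})$, uniformly within the block. Hence
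$$H_{\sigma_{j+1}}-H_{\sigma_j}=o(\varepsilon_j),\qquad \frac{H_{\sigma_{j+1}}}{H_{\sigma_j}}\to1,\qquad\frac{\varepsilon_{j+1}}{\varepsilon_j}\to1. \tag{12}$$

In block $j$ use the barrier of Lemma 5 for $(\gamma_{\sigma_j},\varepsilon_j)$, with cost $K_j$. If $q_{\gamma_{\sigma_j}}$ is not monotone, put $K_j=0$ and $\zeta_t=0$ instead. This choice is determined at time $\sigma_j$, so $\mathbb E[e^{\zeta_t}\mid\mathcal F_t]\le1$ for all $t$. For $t$ in block $j$,
$$K_j\alpha_t\le C\eta^{-2}\alpha_tH_t^{2m+\kappa}.$$
Apply Lemma 3.ii to each random pair, using (A3). Almost surely, (6) holds in all late blocks, for both $Q$ and $-Q$. By (12), the horizon condition of Lemma 2 also holds in all late blocks.

Let $E_j=\|Q_{\sigma_j}-q_{\gamma_{\sigma_j}}\|$. Lemma 2, (1) and (12) give, for large $j$,
$$E_{j+1}\le e^{-1}E_j+5\varepsilon_j,\qquad \|Q_t-q_{\gamma_t}\|\le E_j+5\varepsilon_j\quad(\sigma_j\le t<\sigma_{j+1}).$$
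The first inequality and (12) imply $\limsup_jE_j/\varepsilon_j\le5/(1-e^{-1})<8$. The second then gives
$$\limsup_tH_t^{m-1}\|Q_t-q_{\gamma_t}\|\le13\eta\quad\text{almost surely.}$$
Let $\eta$ decrease to zero along a sequence. □

## B DERIVATION OF THE LOWER BOUNDS

Write $y=Q(d+1)$, whose target value is $0$. Put $W=1$ in $\mathcal M_0(d)$ and $W=\gamma Q(\oplus)$ in $\mathcal M_1(d)$. In the schedules considered, $Q$ stays monotone on the chain and $y\ge0$. Also $Q(\ominus)=-Q(\oplus)$ whenever a random state is updated. An update of a random state with value $x$ draws a fair sign $\xi$ and adds to $x$
$$\alpha(\xi+\gamma y-x)\ \text{ in }\mathcal M_0(d),\qquad\alpha(\xi W-x)\ \text{ in }\mathcal M_1(d). \tag{13}$$

A *sweep of length $\ell$* treats the states $r=1,\dots,d$ in this order. For each $r$ it repeats $\ell$ times an update of state $0$ with stepsize $1$, followed by an update of $r$ with stepsize $\alpha$. The discount is constant during a sweep, and $y$ does not decrease. Given $\varepsilon\in(0,1/4)$, state $r$ is *successful* if its $\ell$ signs sum to at least $4\varepsilon\ell$.

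**LEMMA 6.** *Successes are independent, and each has probability at least $e^{-64\varepsilon^2\ell}/16$. Suppose $y\le\varepsilon H$ throughout a sweep and, in $\mathcal M_1(d)$, $W\ge H/2$. If $N$ states are successful, the sweep increases $y$ by at least $2N\alpha W\varepsilon\ell-\varepsilon$.*

PROOF. Independence holds because different successes involve different signs. Let $\mathbb P'$ make the signs independent with mean $4\varepsilon$. A binomial variable with parameters $(\ell,p)$ and $p>1/\ell$ is at least its mean with probability greater than $1/4$ [22]. So the success event $A$ has $\mathbb P'(A)\ge1/4$, the case $\ell=1$ being immediate.

The relative entropy of $\mathbb P'$ with respect to $\mathbb P$ is at most $16\varepsilon^2\ell$. The data processing inequality gives
$$\mathbb P'(A)\log\frac1{\mathbb P(A)}\le16\varepsilon^2\ell+\log2,$$
which proves the probability bound.

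Let $y_0$ be the value of $y$ at the start of the sweep. The first update of state $0$ lifts the whole chain to at least $\gamma y_0\ge y_0-\varepsilon$. Since $x\le y\le\varepsilon H$, each increment in (13) is at least $\alpha W(\xi-2\varepsilon)$. Updates of state $0$ never lower a higher state. A successful state therefore gains at least $2\alpha W\varepsilon\ell$.

The projection passes its final value to all higher states, and no update of a lower state decreases them. By induction on $r$, these gains add up in $y$. □

PROOF OF THEOREM 3. First suppose $\kappa=1$ and $L_{k+1}-L_k\to0$, as in parts i and ii. The entry $Q(\oplus)$ evolves as in a one-state deterministic model. Theorem 1 with $m=0$ gives $Q(\oplus)/L_k\to1$. Since $\gamma\ge3/4$, one has $W\ge L_k/2$ in round $k$ for all large $k$. Thus, for either value of $\kappa$, $W$ is deterministic and eventually satisfies $W\ge\max\{1,L_k^\kappa/2\}$.

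i. At the visits to state $1$ in round $k$, $\log n_t=O(\log k)$. Sufficiency therefore follows from Theorem 1.

If the condition fails, there are $c_0>0$ and infinitely many $k$ with $L_k^{2m+\kappa}\log k\ge c_0N_k$. For such a large $k$, put
$$\varepsilon=\eta L_k^{-m},\qquad \ell=\lceil N_k/W\rceil\le N_k,$$
where $\eta\in(0,1/4)$ is a constant. Round $k$ contains at least $k^2$ disjoint sweeps of length $\ell$, and
$$\varepsilon^2\ell\le\eta^2\big(1+2c_0^{-1}\log k\big).$$
Choose $\eta$ so that $128\eta^2/c_0<1/2$. By Lemma 6, each sweep is then successful with probability at least $k^{-1/2}$ for large $k$. The number of successes is binomial with mean at least $k^{3/2}$, whereas $L_k=o(k)$ by (A2). By Chebyshev's inequality, it exceeds $L_k$ with probability tending to one along these $k$.

As long as $y\le\varepsilon L_k$, each success increases $y$ by at least $\varepsilon$, because $\alpha W\ell\ge1$. So more than $L_k$ successes force $y>\varepsilon L_k=\eta L_k^{1-m}$ during round $k$. Events whose probabilities tend to one occur infinitely often almost surely. Hence (4) fails almost surely.

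ii. Choose $k_1<k_2<\cdots$ with $L_{k_j}\ge2j^2$. Put $N_{k_j}=j^2$, put $N_k=k^2$ for all other $k$, and let $J_k=8N_k$. The squared stepsizes of state $1$ sum to $\sum_k8/N_k<\infty$.

In round $k=k_j$, with $j$ large, apply Lemma 6 with $\ell=1$ and $\varepsilon=1/5$. A sweep is successful exactly when $\xi=1$. As long as $y\le\varepsilon L_k$, a success increases $y$ by at least
$$\varepsilon L_k/N_k-\varepsilon\ge\varepsilon L_k/(2N_k).$$
With probability tending to one, more than $2N_k$ of the $8N_k$ sweeps succeed, and then $y>L_k/5$. This happens infinitely often almost surely, while $G=0$ at state $2$.

iii. The hypothesis forces $L_k\to\infty$. Let $e_k=L_k-Q(\oplus)$ at the start of round $k$. Then
$$e_{k+1}-e_k=L_{k+1}-L_k-e_k/L_k .$$
If (4) held, then $e_k/L_k=o(L_k^{-m})$, and the right-hand side would eventually be at least $(L_{k+1}-L_k)/2$. Summing gives $\liminf_k e_k/L_k\ge1/2$, which contradicts $e_k/L_k=o(L_k^{-m})$. □

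PROOF OF THEOREM 4. Use only sweeps. Then $W$ is constant, equal to $1$ or $H-1$, so $W\ge B/2$. Put
$$p_0=\frac{e^{-128}}{16},\qquad\varepsilon=\min\Big\{\frac15,\ \sqrt{\frac{p_0d\alpha W}{2}}\Big\},\qquad\ell=\lceil\varepsilon^{-2}\rceil .$$
Since $\varepsilon^2\ell\le2$, each state is successful with probability at least $p_0$. The number $N\le d$ of successful states has mean at least $p_0d$. Hence $N\ge p_0d/2$ with probability at least $p_0/2$; call such a sweep *good*.

By Lemma 6, as long as $y\le\varepsilon H$, a good sweep increases $y$ by at least
$$p_0d\alpha W/\varepsilon-\varepsilon\ge\varepsilon.$$
Run $\lceil8H/p_0\rceil$ sweeps. The number of good sweeps is binomial with mean at least $4H\ge16$. By Chebyshev's inequality it exceeds $H$ with probability at least $3/4$. In that case $y$ exceeds $\varepsilon H$ at some time, and hence at the end, because it never decreases.

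Since $d\ge h/3$ and $W\ge B/2$, one has $\varepsilon\ge c\min\{1,\sqrt{hB\alpha}\}$ for an absolute $c>0$. The length of the schedule is $2d\ell\lceil8H/p_0\rceil\le CH(h+1/\alpha)$ for an absolute $C$. □
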